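# Covert Learning Without Unmasking

Claude

*Autonomous unpublished manuscript*

## Abstract

Canetti and Karchmer state that, under subexponential hardness of Learning Parity with Noise (LPN), heavy logarithmic-degree Fourier coefficients and polynomial size decision trees can be learned covertly and verifiably in polynomial time. We show that the central lemma of their proof is false, and that no choice of pseudorandom mask repairs it.

**We do not recover their theorem at full strength.** We give a short proof of the following:

- Under their assumption, both learning tasks are solvable covertly and verifiably over the whole parameter range. The interaction takes polynomial time, but the final decoding takes time $n^{o(\log n)}$.
- Under their assumption, polynomial time suffices on a smaller, still unbounded, range.
- Under hardness of noisy parities of every unbounded sparsity, polynomial time suffices for degree $O(\log n)$, threshold $n^{-o(1)}$, and trees of size $n^{o(1)}$.

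## 1 Introduction

**A motivating scenario.** An engineer studies a device by sending inputs to a testing service, which records every input and every reading. She wants a model of the device. The records should be worth no more to the service than a log of random tests, and falsified readings should not lead her to accept a poor model.

Canetti and Karchmer [CK21] formalized these goals as *Covert Learning* and *Covert Verifiable Learning*. Their main result (Theorems 2.26 and 3.4) is a polynomial time learner for the Fourier coefficients of degree at most $b=O(\log n)$ and size at least $\tau\ge 1/\mathrm{poly}(n)$. From it they derive a learner for decision trees (Theorems 2.34 and 3.8).

### 1.1 Our Contributions

All four theorems depend on Lemma 2.31 of [CK21], which gives a positive lower bound for an expectation that is exactly zero. Appendix A explains the error. We refer throughout to the version of June 8, 2021, and have not checked later versions. We know of no other proof, and we leave the full polynomial time statement open.

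#### 1.1.1 Overview of Results

Let $\lambda=o(\log^2 n)$ be a dimension in which LPN resists attacks of size $\mathrm{poly}(n)$. The assumption of [CK21] provides one. Let $t=O(\log n)$ be unbounded. We consider three regimes.

| Regime | Assumption | Further restriction | Total time |
|---|---|---|---|
| A | subexponential LPN | none | $2^{\lambda}\mathrm{poly}(n)=n^{o(\log n)}$ |
| B | subexponential LPN | $b+\log(1/\tau)=O(\log^2 n/\lambda)$ | $\mathrm{poly}(n)$ |
| C | $t$-sparse noisy parity | $\tau\ge n^{-O(1/t)}$ | $\mathrm{poly}(n)$ |

**Theorem 1.1** (Informal version of Theorems 2.7, 2.14 and 3.2). *Let $b=O(\log n)$ and $\tau\ge1/\mathrm{poly}(n)$. In each regime, the Fourier coefficients of degree at most $b$ and magnitude at least $\tau$ can be learned covertly and verifiably, in the stated time, from polynomially many queries and examples. With $b=\lceil\log(16s/\epsilon)\rceil$ and $\tau=\epsilon/(8s)$, the same holds for agnostically learning size $s$ decision trees to error $4\,\mathrm{opt}+\epsilon$.*

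Each regime gives something up.

- Regime A gives up polynomial decoding time. The formal definitions in [CK21] do not bound the learner's time, but polynomial time is clearly intended: exhaustive search on random examples already takes only $n^{O(\log n)}$. Privacy is guaranteed against polynomial size adversaries, not against one who spends as much time as the decoder.
- Regime B gives up range. Under the bare assumption, $\log^2 n/\lambda$ may grow very slowly. If LPN in dimension $d$ is $2^{d^{0.9}}$-hard, the regime covers trees of size $2^{\log^{0.8}n}$.
- Regime C changes the assumption. If that assumption holds for every unbounded $t=O(\log n)$, it covers every $\tau=n^{-o(1)}$.

#### 1.1.2 Algorithmic Ideas

**Noisy Goldreich–Levin queries are already LPN samples.** The Goldreich–Levin algorithm can be run on queries $Aw+u$, where $A$ is a random matrix, $w$ is a fresh random vector, and $u$ is zero or a unit vector. Adding Bernoulli noise $e$ shrinks a coefficient of degree $O(\log n)$ by only a polynomial factor. When $A$ has $\lambda$ columns, $Aw+e+u$ is pseudorandom. No separate masking or unmasking is needed.

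**Polynomial time.** To avoid searching through $2^\lambda$ possibilities, we hide a short noisy linear relation among pseudorandom queries. The product of the responses along that relation acts as a membership query to a function with related Fourier coefficients.

**Verifiability.** The learner mixes learning rounds with test rounds. One correctly answered learning round is enough, so a cheating intermediary must guess the type of every round.

### 1.2 Related Work

**Models.** The models are those of [CK21], which builds on [IKOS19] and [GRSY21]. We also take from [CK21] the test rounds, and the observation that constant noise is affordable at logarithmic degree. We do not treat their parity, junta or public-example results.

**Decoding.** Section 2.3 is a variant of the subspace form of the Goldreich–Levin algorithm [GL89, Lev93, Fel07]. The passage to decision trees follows Kushilevitz and Mansour [KM93].

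**Hidden relations.** Holmgren and Jawale [HJ23] extend Goldreich–Levin from pairs of queries to longer tuples, which they protect by splitting each tuple among servers. Regimes B and C use such tuples but hide them computationally. The sampler for C follows Alekhnovich [Ale03] and the parity learner of [CK21]. The sampler for B adapts an idea of Yu and Zhang [YZ16] and Christ and Gunn [CG24]: in dimension about $\log^2 n$, a sparse relation can be hidden statistically.

## 2 Covert Learning

### 2.1 Preliminaries

Vectors are over $\mathbb F_2$, and $|k|$ is Hamming weight. Write $\chi_k(x)=(-1)^{\langle k,x\rangle}$ and $\hat f(k)=\mathbb E_x[f(x)\chi_k(x)]$. *Noise of bias $\gamma$* is a vector $e$ of independent bits, each equal to 1 with probability $(1-\gamma)/2$. It satisfies $\mathbb E\chi_k(e)=\gamma^{|k|}$.

Fix a dyadic constant $\rho\in(0,1)$. The noise rate $1/8$ of [CK21] corresponds to $\rho=3/4$. Noise has bias $\rho$ unless stated otherwise. All claims are for sufficiently large $n$.

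Adversaries are nonuniform. A string is *pseudorandom* if circuits of size $\mathrm{poly}(n)$ distinguish it from uniform with only negligible advantage. Pseudorandomness is preserved by adding an independent string. By a hybrid argument, it is also preserved by concatenating polynomially many independent copies.

**Definition 2.1 (Subexponential LPN).** For some $W(d)=2^{\omega(\sqrt d)}$, no circuit of size $W(d)$ recovers a uniform $w\in\mathbb F_2^d$ from $(A,Aw+e)$ with probability above $1/W(d)$. Here $A$ is uniform with at most $W(d)$ rows, and $e$ is noise.

The learner is given a security parameter $\lambda=\lambda(n)$ with
$$\lambda=\omega(\log n),\qquad \lambda=o(\log^2n),\qquad W(\lambda)=n^{\omega(1)}.$$
To see that one exists, decrease $W$ so that $W(d)=2^{g(d)\sqrt d}$, with $g$ nondecreasing, unbounded and at most $\sqrt d$. Take the least $\lambda$ with $\lambda g(\lambda)\ge\log^2n$. Then $\lambda\ge\log^{4/3}n$, minimality gives $\lambda=o(\log^2 n)$, and $\log W(\lambda)\ge\sqrt{g(\lambda)}\log n$.

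**Definition 2.2 ($t$-sparse noisy parity).** The pair $(Z,Zw+e)$ is pseudorandom, where $Z\in\mathbb F_2^{n\times n}$ is uniform, $w$ is uniform of weight $t$, and $e$ is noise.

We use two standard results.

- *Search to decision* ([BFKL93], [KS06, Lemma 1]). Suppose a circuit of size $S$ distinguishes $(A,Aw+e)$ from uniform with advantage $\eta$, in dimension $d$. Then a circuit with size and sample complexity $\mathrm{poly}(S,d,1/\eta)$ recovers $w$ with probability at least $\eta/4$.
- *Leftover hashing* [HILL99]. Let $h$ be drawn from a universal hash family into $\mathbb F_2^\lambda$, and let $X$ be independent and uniform on $K$ points. Then $(h,h(X))$ is within statistical distance $\sqrt{2^\lambda/K}$ of $(h,\text{uniform})$.

**Lemma 2.3.** *Assume subexponential LPN. Let $A\in\mathbb F_2^{n\times\lambda}$ be uniform. Then polynomially many vectors $Aw_i+e_i$, with independent uniform $w_i$ and independent noise $e_i$, are jointly pseudorandom.*

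*Proof.* A single pair $(A,Aw+e)$ is pseudorandom. Otherwise, search to decision gives an inverter of size $\mathrm{poly}(n)$ with success probability $1/\mathrm{poly}(n)$ for infinitely many $n$, contradicting $W(\lambda)=n^{\omega(1)}$. Now replace the vectors by uniform ones, one at a time. At each step the reduction knows $A$, so it can sample all the others. ∎

### 2.2 Definition of Covert Learning

As in [CK21], a concept is an efficiently computable $f:\mathbb F_2^n\to\{-1,1\}$. We allow any $f$ with polynomial size circuits. A random example is $(x,f(x))$ with $x$ uniform. For a loss $\mathcal L$, write $\mathcal L(\mathcal H)=\min_{h\in\mathcal H}\mathcal L(h)$.

**Definition 2.4** ([CK21]). A learner receives a target class $\mathcal H$ from a fixed collection, receives $\epsilon,\delta\in(0,1)$, and queries $f$. It is a *$(\mathrm{poly}(n),\alpha)$-covert learner* if the following hold.

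- *Completeness.* With probability at least $1-\delta$, its output $h$ satisfies $\mathcal L(h)\le\alpha\mathcal L(\mathcal H)+\epsilon$.
- *Privacy.* Some polynomial time simulator, given only the number of queries and $\mathrm{poly}(n)$ random examples, produces a transcript computationally indistinguishable from the real queries and responses. The distinguisher may know $f,\mathcal H,\epsilon,\delta$.

### 2.3 A Warm-Up: Goldreich–Levin on a Random Subspace

We first ignore privacy. A *noisy oracle* for $G:\mathbb F_2^n\to[-1,1]$ answers each query $q$ with an independent sign of mean $G(q)$. Let $u_0=0$, and let $u_1,\dots,u_n$ be the unit vectors.

> **Algorithm 1: $\mathsf{GL}(d,\theta,\delta)$.** Set $m=\lceil8\theta^{-2}\ln(8(n+1))\rceil$. Perform $\lceil\log(1/(\theta^2\delta))\rceil$ independent trials of the following.
>
> 1. Draw a uniform $A\in\mathbb F_2^{n\times d}$.
> 2. For $0\le j\le n$ and $i\in[m]$, draw a uniform $w_{ji}\in\mathbb F_2^d$. Query $Aw_{ji}+u_j$ and call the answer $y_{ji}$.
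> 3. For each $a\in\mathbb F_2^d$, compute $Y_j(a)=\frac1m\sum_i y_{ji}\chi_a(w_{ji})$ for all $j$. List the vector whose $j$th bit is 1 exactly when $Y_j(a)Y_0(a)<0$.

The queries are nonadaptive and take time $\mathrm{poly}(n,d,1/\theta,\log(1/\delta))$ to generate. Decoding costs a further factor $2^d$.

**Lemma 2.5.** *Let $0<\theta\le1$ and $2^d\ge32(n+1)/\theta^2$. With probability at least $1-\delta$, the list contains every $k$ with $|\hat G(k)|\ge\theta$.*

*Proof.* Fix such a $k$ and one trial. Put $a=A^{\mathsf T}k$ and $p=2^{-d}$. Expanding $G$ in the Fourier basis gives
$$\mathbb E[Y_j(a)\mid A]=\hat G(k)\chi_k(u_j)+\Delta_j,\qquad 
\Delta_j=\sum_{v\ne0}\hat G(k+v)\chi_{k+v}(u_j)\,\mathbf 1[A^{\mathsf T}v=0].$$
Distinct nonzero vectors over $\mathbb F_2$ are pairwise linearly independent. So the indicators are pairwise independent, each with mean $p$. Hence
$$|\mathbb E\Delta_j|=p\,|G(u_j)-\hat G(k)\chi_k(u_j)|\le2p,$$
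and $\mathrm{Var}\,\Delta_j\le p$ by Parseval's identity. Thus $\mathbb E\Delta_j^2\le2p$, and
$$\Pr[|\Delta_j|\ge\theta/2]\le 8p/\theta^2\le\frac1{4(n+1)}.$$
Given $A$, Hoeffding's inequality shows that $Y_j(a)$ is at distance $\theta/2$ or more from its mean with probability at most $2e^{-m\theta^2/8}\le1/(4(n+1))$.

So with probability at least $1/2$, every $Y_j(a)$ has the sign of $\hat G(k)\chi_k(u_j)$, and the trial lists $k$. All trials miss $k$ with probability at most $\theta^2\delta$. By Parseval's identity, there are at most $\theta^{-2}$ such $k$. ∎

### 2.4 Covert Learning of Low-degree Fourier Coefficients

#### 2.4.1 Our Task

Fix $b=O(\log n)$ and $1/\mathrm{poly}(n)\le\tau\le1$. Call $k$ *heavy* if $|k|\le b$ and $|\hat f(k)|\ge\tau$.

**Definition 2.6.** For $T\subseteq[n]$, the class $\mathsf{FOURIER}_T$ consists of all sets of vectors that have weight at most $b$ and support in $T$. The loss of a polynomial size set is the fraction of heavy vectors it misses (zero if there are none). Larger sets have loss 1.

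Definition 2.23 of [CK21] prints $\in$ where this loss needs $\notin$. We follow the task described in their text.

**Theorem 2.7.** *Let $\delta\ge e^{-n}$. In each of regimes A, B and C, the collection $\{\mathsf{FOURIER}_T\}_{T\subseteq[n]}$ has a proper $(\mathrm{poly}(n),1)$-covert learner with the stated running time. Its queries are generated in polynomial time.*

#### 2.4.2 The Construction

**Overview.** We reduce the theorem to producing a list of candidates from pseudorandom queries, and then produce that list in each regime.

**Definition 2.8.** A *finder* takes a failure probability $\eta\ge2^{-\mathrm{poly}(n)}$ and generates, in polynomial time, a pseudorandom tuple of queries whose length is fixed by the parameters. From the responses it computes a list. If the responses are correct, the list contains all heavy vectors with probability at least $1-\eta$.

> **Algorithm 2: $\mathsf{Learn}(T,\delta)$.**
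>
> 1. Run a finder with $\eta=\delta/3$.
> 2. Query $M=\lceil32\tau^{-4}\ln(6\cdot2^n/\delta)\rceil$ uniform points. Let $\tilde f(k)$ denote the average of $f\chi_k$ on them.
> 3. Output the set $L$ of listed vectors $k$ with $|k|\le b$, support in $T$, and $|\tilde f(k)|\ge3\tau/4$.

Call the outcome *good* if $L$ contains every heavy vector supported in $T$, $|L|\le4/\tau^2$, and $|\tilde f(k)-\hat f(k)|\le\tau^2/4$ for all $k\in L$. A good outcome has optimal loss in $\mathsf{FOURIER}_T$.

**Proposition 2.9.** *With any finder, Algorithm 2 is private, and its outcome is good with probability at least $1-\delta$.*

*Proof.* By Hoeffding's inequality and a union bound, all $2^n$ estimates are within $\tau^2/4$ of the truth, except with probability $\delta/3$. In that case the threshold test keeps every listed heavy vector. It keeps only vectors with $|\hat f(k)|\ge\tau/2$, of which there are at most $4/\tau^2$. So the outcome is good whenever the finder also succeeds.

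The simulator outputs as many random examples as there are queries. The real queries are pseudorandom, and a polynomial size circuit can attach their labels. Hence the two transcripts are indistinguishable. ∎

**Proposition 2.10.** *In regime A there is a finder running in time $2^\lambda\mathrm{poly}(n)$.*

*Proof.* Run $\mathsf{GL}(\lambda,\tau\rho^b,\eta)$. Answer each of its queries $q$ by querying $f$ at $q+e$, with fresh noise $e$. This is a noisy oracle for $G(q)=\mathbb E_ef(q+e)$, and $\hat G(k)=\rho^{|k|}\hat f(k)$.

Heavy vectors therefore have $|\hat G(k)|\ge\tau\rho^b\ge1/\mathrm{poly}(n)$. Since $2^\lambda$ is superpolynomial, Lemma 2.5 applies. The queries sent in a trial are $Aw_{ji}+e_{ji}+u_j$, which are pseudorandom by Lemma 2.3, and the trials are independent. ∎

This completes regime A.

#### 2.4.3 Decoding in Polynomial Time

**Definition 2.11.** A *$(t,\gamma)$-hidden relation* is a polynomial time sampler of vectors $z_0,\dots,z_N\in\mathbb F_2^n$ and a set $I\subseteq[N]$ of size $t$, with two properties:

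1. The tuple $(z_0,\dots,z_N)$, without $I$, is pseudorandom.
2. The vectors $(z_i)_{i\in I}$ are independent and uniform, and $z_0+\sum_{i\in I}z_i$ is noise of bias $\gamma$ independent of them.

**Proposition 2.12.** *A $(t,\gamma)$-hidden relation with $\theta:=\tau^{t+1}\gamma^b\ge1/\mathrm{poly}(n)$ gives a polynomial time finder.*

*Proof.* Run $\mathsf{GL}(d,\theta,\eta)$ with the least $d$ allowed by Lemma 2.5, so that $2^d=\mathrm{poly}(n)$. For each of its queries $q$, sample a fresh relation, query $f$ at $z_0+q,z_1,\dots,z_N$, and answer
$$f(z_0+q)\prod_{i\in I}f(z_i).$$
The queries sent are pseudorandom by property 1. Expanding the first factor and using property 2, the answer has mean
$$G(q)=\sum_k\hat f(k)\chi_k(q)\,\gamma^{|k|}\,\big(\mathbb E_z[f(z)\chi_k(z)]\big)^t=\sum_k\hat f(k)^{t+1}\gamma^{|k|}\chi_k(q).$$
Heavy vectors have $|\hat G(k)|\ge\theta$, so Lemma 2.5 applies. ∎

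**Lemma 2.13.** *Subexponential LPN gives a $(t,\rho^{t+1})$-hidden relation with $t=\lceil2\lambda/\log n\rceil$.*

*Proof.* For $j\in[t]$ and $i\in[n]$, draw uniform $w_{j,i}\in\mathbb F_2^\lambda$, $r_j\in\mathbb F_2^n$ and $i_j\in[n]$. Draw a uniform $A\in\mathbb F_2^{n\times\lambda}$, and put $w_0=\sum_jw_{j,i_j}$. Using independent noise vectors, output
$$z_{j,i}=Aw_{j,i}+e_{j,i}+r_j,\qquad z_0=Aw_0+e_0+\sum_jr_j,\qquad I=\{(j,i_j):j\in[t]\}.$$

We have $z_0+\sum_jz_{j,i_j}=e_0+\sum_je_{j,i_j}$, which is noise of bias $\rho^{t+1}$. The shifts $r_j$ make the selected vectors independent and uniform, even conditioned on all the other choices. This proves property 2.

The map $(i_1,\dots,i_t)\mapsto w_0$, keyed by the $w_{j,i}$, is a universal hash on $n^t\ge2^{2\lambda}$ points. The tuple depends on the indices only through $w_0$. By leftover hashing, we may therefore replace $w_0$ by an independent uniform vector, at the negligible statistical cost $2^{-\lambda/2}$. Property 1 then follows from Lemma 2.3. ∎

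*Proof of Theorem 2.7.* By Proposition 2.9, it suffices to give a finder. In regime A, use Proposition 2.10.

In regime B, use Lemma 2.13 and Proposition 2.12. Here $\theta=(\tau\rho^b)^{t+1}$ with $t+1=O(\lambda/\log n)$, so $\log(1/\theta)=O(\log n)$.

In regime C, Definition 2.2 is itself a $(t,\rho)$-hidden relation. Take $z_1,\dots,z_n$ to be the columns of $Z$, take $z_0=Zw+e$, and let $I$ be the support of $w$. Then $\theta=\tau^{t+1}\rho^b\ge1/\mathrm{poly}(n)$, and Proposition 2.12 applies. ∎

### 2.5 Covert Learning of Decision Trees

The loss is now $\mathcal L(h)=\Pr_x[h(x)\ne f(x)]$. The collection consists of all sets of decision trees with at most $s$ leaves. As in [CK21], the output need not be a tree.

**Theorem 2.14.** *Let $s,1/\epsilon\le\mathrm{poly}(n)$ and $\delta\ge e^{-n}$. Put $b=\lceil\log(16s/\epsilon)\rceil$ and $\tau=\epsilon/(8s)$. In each regime that allows these values, the collection has a $(\mathrm{poly}(n),4)$-covert learner with the stated running time.*

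*Proof.* Run Algorithm 2 with $T=[n]$, and output $h=\mathrm{sign}(\tilde g)$, where $\tilde g=\sum_{k\in L}\tilde f(k)\chi_k$. Privacy is inherited. Suppose the outcome is good.

Let $D$ be a best tree with at most $s$ leaves and no variable repeated on a path. Its loss, $\mathrm{opt}$, is at most $\mathcal L(\mathcal H)$ for every target class $\mathcal H$. Cut $D$ at depth $b$, and label the new leaves arbitrarily to obtain $D'$. Then $\Pr[D\ne D']\le s2^{-b}\le\epsilon/16$. Each leaf indicator of $D'$ has degree at most $b$ and Fourier $\ell_1$ norm 1. So $D'$ has degree at most $b$ and Fourier $\ell_1$ norm at most $s$.

Let $g=\sum_{k\in L}\hat f(k)\chi_k$. Every coefficient of $f-g$ of degree at most $b$ has magnitude below $\tau$. Therefore
$$\|g\|_2\ge\langle g,D'\rangle\ge\langle f,D'\rangle-s\tau\ge1-2\,\mathrm{opt}-\epsilon/4.$$
Parseval's identity and the inequality $1-x^2\le2(1-x)$ now give
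$$\mathcal L(h)\le\|f-\tilde g\|_2^2=1-\|g\|_2^2+\|g-\tilde g\|_2^2\le4\,\mathrm{opt}+\frac\epsilon2+\frac4{\tau^2}\cdot\frac{\tau^4}{16}\le4\,\mathrm{opt}+\epsilon.\qquad∎$$

## 3 Covert Verifiable Learning

### 3.1 Definition of Covert Verifiable Learning

A polynomial size intermediary now sees the queries and may change the responses. Changing queries gives it no extra power, since it may contain a circuit for $f$. The learner holds a set $\mathcal S$ of $\mathrm{poly}(n)$ random examples, hidden during the interaction, and may reject.

**Definition 3.1** (after [CK21]). A *$(\mathrm{poly}(n),\alpha)$-covert verifiable learner* satisfies the following.

- *Completeness.* With an honest intermediary, completeness holds as in Definition 2.4.
- *Soundness.* For every intermediary, the probability that the learner accepts and outputs $h$ with $\mathcal L(h)>\alpha\mathcal L(\mathcal H)+\epsilon$ is at most $\delta$.
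- *Privacy.* For every intermediary, an efficient simulator given $\epsilon,\delta,\mathcal S$ and an independent example set $\mathcal S'$ reproduces the intermediary's output. The real and simulated outputs are indistinguishable even given $\mathcal H,\epsilon,\delta$ and $\mathcal S$.

We state soundness as a joint probability, following [GRSY21]. Definition 3.3 of [CK21] conditions on acceptance, and we do not prove that form. Test rounds cannot provide it: an intermediary that corrupts every round is still accepted in the rare runs that contain no test.

### 3.2 Making the Learners Verifiable

Let $R=\lceil\log_{3/2}(3/\delta)\rceil$. Take a finder with $\eta=\delta/(3R)$, and let $\ell$ be its number of queries.

> **Algorithm 3: $\mathsf{VerifiedLearn}(T,\delta,\mathcal S)$.**
>
> 1. Split $\mathcal S$ into $R$ blocks of size $\ell$ and one block of size $M$.
> 2. Run $R$ rounds, collecting each round's responses before starting the next. In round $i$, toss a fair coin. On heads, send fresh finder queries (a *learning round*). On tails, send the inputs of block $i$ (a *test round*).
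> 3. After the last round, reject if any test response was wrong.
> 4. Otherwise decode all learning rounds and merge their lists. Finish as in Algorithm 2, computing the estimates from the last block, which is never sent.

**Theorem 3.2.** *Theorems 2.7 and 2.14 hold for covert verifiable learning, with the same assumptions, ranges and time bounds.*

**Proposition 3.3.** *Against any intermediary, Algorithm 3 accepts with an outcome that is not good with probability at most $\delta$.*

*Proof.* Say that the intermediary *wins* a round if it answers a test round entirely correctly, or answers a learning round with at least one error.

Condition on any history before a round. Let $p_0$ and $p_1$ be the probabilities that the intermediary answers entirely correctly on uniform queries and on finder queries, respectively. A polynomial size circuit containing $f$ and the intermediary's current state can test this event. By hardwiring the worst state, pseudorandomness gives $|p_0-p_1|\le1/3$ for all histories. The round's test block is independent of the history, so the round is won with probability $(p_0+1-p_1)/2\le2/3$. All rounds are won with probability at most $(2/3)^R\le\delta/3$.

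If the learner accepts and some round is not won, that round is a correctly answered learning round. Except with probability $R\eta=\delta/3$, every learning round has coins on which the finder succeeds given correct responses. The merged list then contains all heavy vectors. Finally, the estimates are all accurate except with probability $\delta/3$, and the outcome is then good, as in Proposition 2.9. ∎

**Proposition 3.4.** *Algorithm 3 is private.*

*Proof.* The simulator tosses the $R$ coins and runs the intermediary. It supplies block $i$ of $\mathcal S$ if round $i$ is a test round, and block $i$ of $\mathcal S'$ otherwise. This differs from the real experiment only in replacing independent pseudorandom query tuples by uniform ones. A polynomial size circuit containing $f$ can generate everything else, including $\mathcal S$ and all labels. The two experiments are therefore indistinguishable. ∎

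*Proof of Theorem 3.2.* A good outcome has optimal Fourier loss. By the proof of Theorem 2.14, it also yields the required hypothesis for trees. So Proposition 3.3 gives soundness. It also gives completeness, because an honest intermediary is never rejected. Proposition 3.4 gives privacy. The running time grows by a polynomial factor. ∎

## Appendix A: More on the Original Proof

### A.1 The Error

Algorithm 4 of [CK21] masks a query $x_i$ as $\hat x_i$, using a secret $s_i$ of weight at least $(\log n)/2$. It then unmasks the response as
$$\phi_i(\hat x_i)=f(\hat x_i)\chi_{s_i}(r),$$
where $r$ is uniform and independent of everything else. Their Lemma 2.31 asserts that $|\mathbb E[\phi_i(\hat x_i)\chi_k(x_i)]|\ge\tau/(6n^2)$ for heavy $k$. But $s_i\ne0$, so averaging over $r$ makes this expectation zero.

Their proof relies on a bias of $\langle s_i,r\rangle$, taken from Lemmas 2.27 and 2.28. For uniform $r$, that bias comes entirely from the event $s_i=0$, which their truncated distribution excludes.

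### A.2 Changing the Mask Does Not Help

**Proposition A.1.** *Let $t$ be a constant, $m\le\mathrm{poly}(n)$ and $\theta\ge1/\mathrm{poly}(n)$. Let $(x_1,\dots,x_m)$ be pseudorandom, and jointly distributed with an arbitrary sign $\sigma$ and a nonempty set $I\subseteq[m]$ of size at most $t$. Write $x_I=\sum_{i\in I}x_i$. For large $n$, at most $2m^t/\theta^2$ vectors $k$ satisfy $|\mathbb E[\sigma\chi_k(x_I)]|\ge\theta$.*

*Proof.* Otherwise, take a set $K$ of exactly $\lfloor2m^t/\theta^2\rfloor+1$ such vectors. Choose signs in $P=\sum_{k\in K}\pm\chi_k$ so that $\mathbb E[\sigma P(x_I)]\ge\theta|K|$. Let $J$ range over the at most $m^t$ nonempty sets of size at most $t$. By Cauchy–Schwarz,
$$\theta^2|K|^2\le\mathbb E\,P(x_I)^2\le\mathbb E\sum_JP(x_J)^2.$$
The last sum is polynomially bounded and has polynomial size circuits. Its mean on uniform tuples is at most $m^t|K|$, so pseudorandomness bounds its mean here by $2m^t|K|$. Thus $|K|\le2m^t/\theta^2$, a contradiction. ∎

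Apply this with $m=t=1$ and $\theta=1/(6n^2)$. A pseudorandom mask and an unmasking sign, both chosen independently of $f$, can serve at most $72n^4$ parities. Lemma 2.31 would need them to serve all $\binom n5$ concepts $f=\chi_k$ with $|k|=5$.

The proposition also indicates why regime C stops at $\tau=n^{-o(1)}$. Emulating a query by a signed product of responses needs an unbounded number $t$ of factors. If each response carries independent noise of bias $\tau$, the product has bias at most $\tau^t$, which is negligible when $\tau=1/n$. This limits decoders of that form. It does not show that the polynomial time statement of [CK21] is false.
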